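# A Critical Speed Ratio in Three-Dimensional Impact Time Guidance against Slower Constant-Velocity Targets with Field-of-View and Acceleration Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies interception at a prescribed time under a field-of-view bound $\sigma_{\max}<\pi/2$ and a lateral acceleration bound $a_{\max}$. The interceptor has constant speed $V_{\rm m}$ and no autopilot lag. The target has a known constant velocity of magnitude $\nu V_{\rm m}$, with $0\le\nu<1$. The initial range is at least a certain number of turn radii, which depends only on $\nu$ and $\sigma_{\max}$. We construct a guidance law that intercepts exactly on time within both bounds, and we prove matching limits for every other law. If $\nu<\cos\sigma_{\max}$, the achievable impact times fill an explicit interval up to end margins of order $V_{\rm m}/a_{\max}$, and this order is sharp. If $\nu=\cos\sigma_{\max}$, the largest impact time grows as the cube of the initial range, and we find its leading constant. If $\nu>\cos\sigma_{\max}$, all sufficiently large impact times are achievable. In the critical case, flights in a plane containing the target's track last at most a constant times the $5/3$ power of the range.

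**Keywords:** Impact time, moving target, three-dimensional engagement, field-of-view constraint, bounded acceleration.

## 1 Introduction

A constant-speed interceptor can postpone its arrival only by flying a detour. The seeker's field of view (FOV) limits how far the heading may depart from the line of sight (LOS), and the acceleration bound limits how fast it may change. An impact time guidance law should therefore be measured against the set of times that these constraints permit.

Impact time control goes back to Jeon, Lee and Tahk [2]. Kim and Kim [3] handled the FOV bound in the plane by treating the lead angle as a virtual input. Three-dimensional laws with this bound appear in [4, 5]. For stationary targets, input saturation is included in [6] and control effort is optimized in [7].

Our starting point is the three-dimensional backstepping law of Samrat, Singh and Kumar [1]. For a stationary target, their Theorems 2–4 bring the range error within a tolerance $\eta>0$ and lead to a sufficient interval of impact times. The FOV bound is verified after the heading errors vanish, and no acceleration bound is proved. Constant-velocity targets are treated in simulation, by aiming at the predicted interception point (PIP). That device controls the look angle to the PIP, whereas the seeker has to see the target.

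For moving targets, the exact time-to-go of deviated pursuit is classical [8], and Livermore and Shima [9] used deviated pursuit to impose impact time and angle. Lee, Kim and Um [10] used it to study capture regions under FOV and acceleration limits. Cao et al. [11] recently gave an analytical impact time domain for a varying-gain proportional navigation law, and extended that law to maneuvering targets. To our knowledge, the set of impact times achievable by *any* law against a moving target under an FOV bound has not been determined.

For a slower constant-velocity target, a lag-free interceptor, and a sufficiently large ratio of initial range to turn radius, our contributions are as follows.

- We give a law with zero miss distance and zero impact time error, from any launch heading inside the FOV. It keeps the true target in view from launch, obeys the acceleration bound, and ends with zero acceleration (Theorem 1).
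- We determine the achievable impact times up to lower-order end margins, and show that the law attains them. Their dependence on range changes at the speed ratio $\cos\sigma_{\max}$ (Theorem 2).
- We show that planar flight cannot in general attain these times (Proposition 1).

The virtual-input design with a boundary layer in the timing error follows [1, 3]. The use of a fractional power for finite-time convergence is standard [12], as is the dynamic programming verification argument in Lemma 2.

Section 2 formulates the problem. Section 3 derives and analyzes the law, Section 4 compares the resulting times with those of the PIP approach, and Section 5 concludes.

## 2 Problem Formulation

Let the target velocity be $\nu V_{\rm m}\mathbf b$, where $|\mathbf b|=1$ and $0\le\nu<1$. If $\nu=0$, the direction $\mathbf b$ is arbitrary. We multiply all times by $V_{\rm m}$, so that the interceptor has unit speed and its acceleration bound is $\kappa=a_{\max}/V_{\rm m}^2$. With $\mathbf R$ the position of the target relative to the interceptor,

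$$\dot{\mathbf R}=\nu\mathbf b-\mathbf v,\qquad \dot{\mathbf v}=\mathbf a,\qquad |\mathbf v|=1. \tag{1}$$

Write $r=|\mathbf R|$ and $\mathbf l=\mathbf R/r$. The lead angle $\sigma$ is the angle between $\mathbf v$ and $\mathbf l$. The aspect angle $\beta\in[0,\pi]$ is the angle between $\mathbf b$ and $\mathbf l$. We call $\{\beta=0\}$ the *tail ray*. A subscript $0$ on a state or a function of the state denotes its value at launch.

**Assumption 1.** The relative state and the target velocity are known, and $\mathbf a$ is applied without lag. The FOV constraint is $\sigma\le\sigma_{\max}$, with $0<\sigma_{\max}<\pi/2$, and it holds at launch.

Put $c=\cos\sigma_{\max}$ and $s=\sin\sigma_{\max}$. Choose a unit vector $\mathbf m\perp\mathbf b$ with $\mathbf l=\cos\beta\,\mathbf b+\sin\beta\,\mathbf m$, and write

$$\mathbf n=\sin\beta\,\mathbf b-\cos\beta\,\mathbf m,\qquad \mathbf k=\mathbf b\times\mathbf m,\qquad \mathbf v=\cos\sigma\,\mathbf l+p\,\mathbf n+q\,\mathbf k. \tag{2}$$

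The permitted headings are those with $p^2+q^2\le s^2$ and $\cos\sigma=\sqrt{1-p^2-q^2}$. Let $\rho=r\sin\beta$ be the distance from the target's track. Then (1) gives $\rho\dot{\mathbf m}=-q\mathbf k$ and

$$\dot r=\nu\cos\beta-\cos\sigma,\qquad r\dot\beta=p-\nu\sin\beta,\qquad \dot\rho=p\cos\beta-\cos\sigma\sin\beta. \tag{3}$$

Equations (3) also hold almost everywhere on the set of times where $\mathbf l=\pm\mathbf b$. Indeed, $\dot{\mathbf l}=0$ almost everywhere on that set, which forces $p=q=0$. For motion in a plane containing the track, we may instead keep $\mathbf m$ fixed and let $\beta$ and $\rho$ be signed. Equations (2) and (3) then hold with $q=0$. In all cases $|\dot{\mathbf R}|\le2$, $|\dot\beta|\le2/r$ and $|\dot\rho|\le1$.

**Definition 1.** A *flight* with impact time $t_{\rm f}$ is a solution of (1) with $r(t_{\rm f})=0$ such that $r>0$, $\sigma\le\sigma_{\max}$ and $|\mathbf a|\le\kappa$ on $[0,t_{\rm f})$. The set of impact times of flights from the given launch state is denoted by $\mathcal I(\kappa)$.

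**Problem 1.** Determine $\mathcal I(\kappa)$, and design a guidance law that attains its elements.

## 3 Main Results

Throughout, $C$ and $\gamma$ denote positive constants that depend only on $\nu$ and $\sigma_{\max}$ and may change from line to line. The same dependence applies to $O(\cdot)$. We first bound the acceleration needed to follow a given lead $(p,q)$.

**Lemma 1.** *Let $p,q$ be Lipschitz in time, with $p^2+q^2\le s^2$. Wherever $\rho\neq0$,*

$$|\mathbf a|\le \frac{\sqrt{\dot p^2+\dot q^2}}{c}+\frac3r+\frac{s|q|}{|\rho|}. \tag{4}$$

*If $q\equiv0$ and $\mathbf m$ is fixed, the bound holds for all $\rho$ without its last term.*

*Proof.* Differentiate (2). The map $(p,q)\mapsto(\cos\sigma,p,q)$ is $1/c$-Lipschitz on the disc of radius $s$, which gives the first term. The change of $\beta$ contributes at most $2/r$. The rotation of the frame about $\mathbf b$ contributes

$$|q/\rho|\,|\mathbf b\times\mathbf v|\le|q/\rho|\,(s+|\sin\beta|)\le s|q/\rho|+1/r. \qquad\blacksquare$$

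Next we build the functions that bound the impact time. For $f\in C^1[0,\pi]$, (3) gives

$$\frac{d}{dt}\,[rf(\beta)]=(\nu\cos\beta-\cos\sigma)f+(p-\nu\sin\beta)f'. \tag{5}$$

The classical time-to-go of deviated pursuit with constant lead $\delta$ is $rw_\delta(\beta)$ [8, 9], where

$$w_\delta(\beta)=\frac{1+\nu\cos(\beta+\delta)}{(1-\nu^2)\cos\delta}.$$

We need only the following identity, which the addition formulas verify:

$$(\nu\cos\beta-\cos\delta)\,w_\delta+(\sin\delta-\nu\sin\beta)\,w_\delta'=-1. \tag{6}$$

The derivative $\partial_\delta w_\delta$ equals $(\sin\delta-\nu\sin\beta)/((1-\nu^2)\cos^2\delta)$. Hence the unique minimizer over $|\delta|\le\sigma_{\max}$ satisfies

$$\sin\delta=\min\{s,\ \nu\sin\beta\}.$$

From now on $\delta=\delta(\beta)$ denotes this minimizer. Define

$$w(\beta)=w_{\delta(\beta)}(\beta),\qquad W=rw(\beta),\qquad \mathbf v_\delta=\cos\delta\,\mathbf l+\sin\delta\,\mathbf n. \tag{7}$$

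Note that $w\ge1/2$.

We call the motion with $(p,q)=(-s,0)$ the *swing*. Define

$$K(\beta)=\exp\int_0^\beta\frac{\nu\cos x-c}{s+\nu\sin x}\,dx,\qquad Z=rK(\beta),\qquad D=r\,w_{-\sigma_{\max}}(\beta)-w_{-\sigma_{\max}}(0)\,Z. \tag{8}$$

By (5) and (6), the swing has $\dot Z=0$ and $\dot D=-1$. Its range $Z/K$ stays bounded above and away from zero, and $r\dot\beta\le-s$. It therefore reaches the tail ray, where $D=0$ and $Z=r$. Thus $D\ge0$ is the time the swing takes to reach the tail ray, and $Z$ is the range on arrival. Finally, set

$$S=D+\frac{Z}{1-\nu},\qquad\text{and, if }\nu<c,\qquad U=D+\frac{Z}{c-\nu}. \tag{9}$$

Here $S$ is the duration of a swing followed by a straight tail chase. Written out,

$$U=\frac{r}{c(1-\nu^2)}\left[1+\nu\cos(\beta-\sigma_{\max})+\frac{\nu s^2}{c-\nu}K(\beta)\right]. \tag{10}$$

The functions $W,Z,D,S,U$ are always evaluated with the unsigned aspect angle. They are $C$-Lipschitz in $\mathbf R$, and all except $D$ lie between $\gamma r$ and $Cr$.

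**Lemma 2.** *Along any solution of (1) with $\sigma\le\sigma_{\max}$, the following hold almost everywhere.*

*(a) With $\Lambda=(\nu\sin\beta-\sin\delta)/((1-\nu^2)\cos^2\delta)\ge0$,*

$$1+\dot W=\frac{w}{2\cos\delta}|\mathbf v-\mathbf v_\delta|^2+\Lambda(s-p)\ \ge\ \frac14|\mathbf v-\mathbf v_\delta|^2. \tag{11}$$

*(b) If $\nu<c$, then $1+\dot U\le0$.*

*(c) If $\nu\le c$, then $\dot Z\le0$.*

*Proof.* (a) The minimizer $\delta(\beta)$ is unique and continuous. So $w$ is $C^1$, and $w'$ is obtained by differentiating $w_\delta$ with $\delta$ held fixed. This gives $w'=-w\tan\delta-\Lambda$. By (5) and (6),

$$1+\dot W=w(\cos\delta-\cos\sigma)+w'(p-\sin\delta)=\frac{w}{\cos\delta}(1-\mathbf v\cdot\mathbf v_\delta)+\Lambda(\sin\delta-p).$$

Since $\Lambda>0$ only when $\sin\delta=s$, (11) follows.

(b) Write $U=ru(\beta)$, where $u>0$ and $u(0)=1/(c-\nu)$. Because $\dot U=-1$ along the swing,

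$$g:=(s+\nu\sin\beta)u'=1-(c-\nu\cos\beta)u.$$

Then $g(0)=0$ and $(g/K)'=-\nu u\sin\beta/K\le0$, so $u'\le0$. Now (5) gives

$$1+\dot U=u(c-\cos\sigma)+u'(p+s)\le0.$$

(c) In the same way, $\dot Z=K(c-\cos\sigma)+K'(p+s)$, and $K'\le0$ when $\nu\le c$. $\blacksquare$

### 3.1 Derivation of the Guidance Strategy

Let $t_{\rm go}=t_{\rm f}-t$, and define the timing error

$$e=t_{\rm go}-W.$$

For $\nu=0$ this is the range error of [1, 3]. The proof of Lemma 2 shows that a long flight should keep $\sigma=\sigma_{\max}$, move to the tail ray, and remain close to it. In three dimensions this can be done by flying a narrow helix around the target's track.

The law has two parameters, a transition time $\Delta$ and a helix radius $h\in(0,\Delta]$. It also uses a constant $M=M(\nu,\sigma_{\max})$, which is fixed in the proof of Theorem 1. The lead on the helix is

$$p_{\rm H}=\frac1{\cos\beta}\left[c\sin\beta-\frac{s(\rho-h)}{16\Delta}\right],\qquad q_{\rm H}=\sqrt{s^2-p_{\rm H}^2}. \tag{12}$$

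A *ramp* to a reference $(p_*,q_*)$, starting at time $t_*$, means

$$(p,q)=(1-\lambda)\,(p,q)(t_*)+\lambda\,(p_*,q_*),\qquad \lambda=(t-t_*)/\Delta\in[0,1].$$

The reference is evaluated at the current state, and it is followed exactly once the ramp is over. Stopping conditions are not checked during a ramp. The heading is prescribed in five stages.

- **Stage 0 (alignment).** On $[0,\Delta]$, set $\mathbf v=\cos\sigma\,\mathbf l+\sin\sigma\,\mathbf j$ with $\sigma=\sigma_0(1-t/\Delta)$. The unit vector $\mathbf j\perp\mathbf l$ matches the launch heading and obeys $\dot{\mathbf j}=-(\mathbf j\cdot\dot{\mathbf l})\mathbf l$. At time $\Delta$, fix $\mathbf m$ so that $\beta\in[0,\pi]$. Stages 1 and 2 use signed planar coordinates.
- **Stage 1 (direct approach).** Ramp to $(\sin\delta,0)$. Stop when $t_{\rm go}\ge S+M\Delta$.
- **Stage 2 (swing).** Ramp to $(-s,0)$, cross the tail ray, and stop when $\rho=-2\Delta$. Then replace $(\mathbf m,\beta,p)$ by $(-\mathbf m,-\beta,-p)$, which describes the same state with $\rho=2\Delta$.
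- **Stage 3 (helix).** Ramp to $(p_{\rm H},q_{\rm H})$. Stop when $e\le\Delta$.
- **Stage 4 (homing).** Set

$$(p,q)=(1-\mu)(\nu\sin\beta,0)+\mu\,(p_{\rm H},q_{\rm H}),\qquad \mu=(e/\Delta)^{1/3}. \tag{13}$$

The acceleration command is the time derivative of the prescribed heading along the motion. Under the hypotheses below, this heading is continuous and starts at $\mathbf v_0$, so the interceptor follows it exactly.

### 3.2 Analysis of the Guidance Law

#### 3.2.1 Convergence of the Timing Error, Lead Angle and Acceleration

**Theorem 1.** *Let Assumption 1 hold and let $0\le\nu<1$. There are constants $M,C_0,C_1$, depending only on $\nu$ and $\sigma_{\max}$, with the following property. Suppose that $0<h\le\Delta$, $r_0\ge C_0\Delta$ and $t_{\rm f}\ge W_0+C_0\Delta$. If $\nu\le c$, suppose also that*

$$t_{\rm f}\le\begin{cases}U_0-C_0\Delta,&\nu<c,\\[4pt] \dfrac{2Z_0^3}{3ch^2}\Big(1-\dfrac{C_0\Delta}{r_0}\Big),&\nu=c.\end{cases} \tag{14}$$

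*Then the law of Section 3.1 first reaches the target exactly at $t_{\rm f}$. Throughout the engagement,*

$$\sigma\le\sigma_{\max},\qquad |\mathbf a|\le \frac{s^2}{h}+\frac{C_1}{\Delta},$$

*and $\mathbf a=0$ on $[t_{\rm f}-\Delta,t_{\rm f}]$.*

*Proof.* For a large constant $N=N(\nu,\sigma_{\max})$, let

$$\Omega=\{0<\beta<\pi/2,\ \ \rho\le4\Delta,\ \ r\ge N\Delta/2\}.$$

In $\Omega$ we have $\sin\beta\le8/N$. We may therefore assume that $\beta\le\sigma_{\max}/2$, $\nu\sin\beta\le s/2$ and $|p_{\rm H}|\le s/2$ there. Then $q_{\rm H}\ge s/2$, and $p_{\rm H},q_{\rm H}$ are smooth $C$-Lipschitz functions of $(\beta,\rho/\Delta)$. Steps 3 and 4 impose further lower bounds on $N$. The constant $C_0$ is chosen last, and no other constant depends on it.

*Step 1: Stages 0 and 1.* At time $2\Delta$, the Lipschitz bounds give $r\ge(C_0-4)\Delta$ and $e\ge(C_0-C)\Delta$. During Stage 1, $\beta$ stays in $[0,\pi]$, since both endpoints are equilibria of its equation. After the ramp $\mathbf v=\mathbf v_\delta$, so $\dot W=-1$ and $e$ is constant. As long as the stage continues,

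$$M\Delta>t_{\rm go}-S\ge e-Cr.$$

Hence Stage 1 ends at a finite time $t_1$, and $r\ge\gamma(C_0-C-M)\Delta$ on $[0,t_1]$. At least one of the following holds:

- (A) $t_{\rm go}-S=M\Delta$ at $t_1$;
- (B) $t_1=2\Delta$, and $t_{\rm go}-S\ge M\Delta$ at $t_1$.

*Step 2: Stage 2 and entry into the helix.* In Stage 2 we have $p\le p(t_1)\le\nu\sin\beta(t_1)$. Comparison in (3) gives $\beta\le\beta(t_1)\le\pi$.

Let $t'$ be the first time at or after $t_1+\Delta$ with $\beta\le0$. During the ramp, $Z$ and $t+D$ change by $O(\Delta)$. From the end of the ramp until $t'$ they are constant. So $t'$ is finite, and $r\ge\gamma r(t_1)-C\Delta$ up to $t'$. By increasing $C_0$ we can make $r/\Delta$ as large as we wish on $[0,t']$ and for a further time $O(\Delta)$.

Either $\beta(t')=0$, or the tail ray was crossed during the ramp. In both cases $|\beta(t')|$ is small and $-\Delta\le\rho(t')\le0$. From then on, while $-2\Delta\le\rho\le0$,

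$$\dot\rho=-\sin(\sigma_{\max}+\beta)\le-s/2.$$

Thus Stage 2 ends by time $t'+4\Delta/s$. During the following ramp, $\Delta\le\rho\le3\Delta$ and the state lies in $\Omega$.

Let $t_3$ be the end of that ramp, and put $r_3=r(t_3)$. The point $\mathbf R(t_3)$ is within $3\Delta$ of the tail ray, on which $Z=r$, $D=0$ and $W=r/(1-\nu)$. Consequently

$$r_3=Z(t_1)+O(\Delta),\qquad t_3=t_1+D(t_1)+O(\Delta),\qquad W(t_3)=\frac{r_3}{1-\nu}+O(\Delta). \tag{15}$$

It follows that $e(t_3)=t_{\rm go}(t_1)-S(t_1)+O(\Delta)$. These error constants do not depend on $M$. We now fix $M$ so large that $e(t_3)>\Delta$.

*Step 3: the helix lasts long enough.* Ignore the stopping condition of Stage 3. Let $E\le\infty$ be the time, counted from $t_3$, that the helix takes to reduce $r$ to $N\Delta$. During this time $\sigma=\sigma_{\max}$, and (3) and (12) give

$$\rho=h+(\rho(t_3)-h)\exp\Big(-\frac{s(t-t_3)}{16\Delta}\Big)\in[h,3\Delta],\qquad -\dot r=c-\nu\cos\beta\le c-\nu+\frac{9\Delta^2}{r^2}. \tag{16}$$

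We claim that $t_{\rm f}\le t_3+E$. If $\nu>c$, take $N$ with $9/N^2<\nu-c$. Then $r$ increases and $E=\infty$. It remains to consider $\nu\le c$ and $E<\infty$.

In case (A), $t_{\rm f}-t_3=W(t_3)+e(t_3)\le r_3/(1-\nu)+C\Delta$. Since $c-\nu\le c(1-\nu)$, (16) gives $-\dot r\le(1+c)(1-\nu)/2$ for large $N$. Hence

$$E\ge\frac{2}{1+c}\cdot\frac{r_3-N\Delta}{1-\nu}.$$

This exceeds $t_{\rm f}-t_3$ once $C_0$, and with it $r_3/\Delta$, is large.

In case (B), (15) gives $r_3=Z_0+O(\Delta)$ and $t_3=D_0+O(\Delta)$. If $\nu<c$, then

$$E\ge\int_{N\Delta}^{r_3}\frac{dr}{c-\nu+9\Delta^2/r^2}\ge\frac{r_3}{c-\nu}-C\Delta,$$

so $t_3+E\ge U_0-C\Delta$. If $\nu=c$, then

$$c\rho^2=-r^2\dot r\,(1+\cos\beta)\ge-\dot r\,(2r^2-9\Delta^2).$$

By (16), the integral of $\rho^2$ over $[t_3,t_3+E]$ is at most $h^2E+C\Delta^3$. Therefore

$$ch^2E\ge\tfrac23r_3^3-C\Delta^2r_3\ge\tfrac23Z_0^3\,(1-C\Delta/r_0).$$

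In both situations the claim follows from (14) for large $C_0$.

If the helix were continued until $t_{\rm f}$, the error there would be $e=-W<0$. So Stage 3 ends before $t_{\rm f}$, with $e=\Delta$, $r\ge N\Delta$ and $h\le\rho\le3\Delta$. In particular, Stage 4 starts with $\mu=1$ and no jump in heading.

*Step 4: exact interception.* In $\Omega$ we have $\sin\delta=\nu\sin\beta$ and $\Lambda=0$. From (13),

$$\mu s/2\le|\mathbf v-\mathbf v_\delta|\le2\mu s/c.$$

Since $e=\Delta\mu^3$ and $\dot e=-(1+\dot W)$, (11) yields

$$\dot\mu=-\frac{w}{6\Delta\cos\delta}\,\frac{|\mathbf v-\mathbf v_\delta|^2}{\mu^2}\in\Big[-\frac C\Delta,\,-\frac{\gamma_0}{\Delta}\Big],\qquad \gamma_0=\frac{s^2}{48}. \tag{17}$$

The right side extends smoothly to $\mu=0$, because $\mathbf v-\mathbf v_\delta$ is smooth in $(\mathbf R,\mu)$ and vanishes there. So $\mu$ reaches zero within time $\Delta/\gamma_0$, provided the state stays in $\Omega$.

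To check this, take $N\ge10/\gamma_0$. Over a time $\Delta/\gamma_0$ the range stays above $N\Delta/2$. By (3) and (13),

$$\dot\rho=-\mu\frac{s(\rho-h)}{16\Delta}+\xi\frac\rho r,\qquad \xi=\mu c+(1-\mu)\nu\cos\beta-\cos\sigma\in[-1,1].$$

When $\rho\ge h$, this gives $\dot\rho\le\rho/r$, so $\rho\le3\Delta\exp(1/5)<4\Delta$. When $\rho\le h$, it gives $\dot\rho\ge-\rho/r$, so $\rho$ stays positive. The state thus remains in $\Omega$.

Moreover, when $\rho\le h$ we have $\dot\rho\ge-h/r\ge-\gamma_0h/\Delta\ge h\dot\mu$. Since $\rho\ge h$ at the start of the stage,

$$\rho\ge\mu h \tag{18}$$

holds until $\mu$ vanishes.

Once $\mu=0$, we have $\mathbf v=\mathbf v_\delta$, and $e$ stays zero by (11). Both $\beta$ and $\mathbf m$ are then constant, so $\mathbf a=0$. The identity $W=t_{\rm go}$ shows that $r$ first vanishes at $t_{\rm f}$. This straight segment lasts at least $N\Delta/4\ge\Delta$.

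*Step 5: the constraints.* In Stage 0, $\sigma\le\sigma_0$. Afterwards $(p,q)$ is always a convex combination of points of the disc of radius $s$. The FOV bound therefore holds at all times.

Before the final straight segment, $r\ge\Delta$. In Stage 0, $|\mathbf a|\le|\dot\sigma|+2|\dot{\mathbf l}|\le C/\Delta$. In the later stages $|\dot p|+|\dot q|\le C/\Delta$, by the Lipschitz bounds on the references and by (17). The last term of (4) is absent in Stages 1 and 2. It is at most $s^2/h$ in Stage 3, where $\rho\ge h$. The same holds in Stage 4, by (18) and $|q|\le\mu s$. Lemma 1 now gives the acceleration bound. $\blacksquare$

#### 3.2.2 Achievable Impact Time

At $\nu=c$, the FOV bound alone does not limit the impact time. The next lemma shows that the acceleration bound does, because it keeps the interceptor away from the track on average.

**Lemma 3.** *If $\nu=c$, every flight satisfies*

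$$t_{\rm f}\le\frac{2\kappa^2r_0^3}{3cs^4}+\frac{14\,r_0}{cs^2}.$$

*Proof.* By (3),

$$-\dot r=c(1-\cos\beta)+(\cos\sigma-c). \tag{19}$$

In particular $-r^2\dot r\ge c\rho^2/2$, so

$$\int_0^{t_{\rm f}}\rho^2\,dt\le\frac{2r_0^3}{3c}. \tag{20}$$

Write $\mathbf R=z\mathbf b+\mathbf y$ with $\mathbf y\perp\mathbf b$, so that $|\mathbf y|=\rho$. Then $\dot z=c-\mathbf v\cdot\mathbf b$, and $|\dot z|\le(\cos\sigma-c)+|\mathbf l-\mathbf b|$. With (19), this gives

$$\dot z^2\le2(\cos\sigma-c)+4(1-\cos\beta)\le-4\dot r/c.$$

Also $|\dot{\mathbf y}|^2=1-(c-\dot z)^2$ and $|\ddot{\mathbf y}|\le\kappa$. As in the virial identity of mechanics, we differentiate $\mathbf y\cdot\dot{\mathbf y}$:

$$\frac{d}{dt}(\mathbf y\cdot\dot{\mathbf y})\ge s^2+2c\dot z+\frac4c\dot r-\kappa\rho.$$

Integrating, and using $1+2c+4/c\le7/c$, we obtain

$$\kappa\int_0^{t_{\rm f}}\rho\,dt\ge s^2t_{\rm f}-7r_0/c.$$

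Put $\rho_*=s^2/\kappa$. Since $\rho^2\ge2\rho_*\rho-\rho_*^2$,

$$\int_0^{t_{\rm f}}\rho^2\,dt\ge\rho_*^2\,t_{\rm f}-\frac{14\rho_*r_0}{c\kappa}.$$

Comparison with (20) finishes the proof. $\blacksquare$

We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold and let $0\le\nu<1$. There are constants $C,\gamma>0$, depending only on $\nu$ and $\sigma_{\max}$, such that the following hold for every launch state with $\kappa r_0\ge C$.*

*(i) If $\nu<c$, then*

$$\Big[W_0+\frac C\kappa,\ U_0-\frac C\kappa\Big]\subset\mathcal I(\kappa)\subset\Big[W_0,\ U_0-\frac\gamma\kappa\Big].$$

*(ii) If $\nu=c$, put $T_*=\dfrac{2\kappa^2Z_0^3}{3cs^4}$. Then*

$$\Big[W_0+\frac C\kappa,\ \Big(1-\frac{C}{\sqrt{\kappa r_0}}\Big)T_*\Big]\subset\mathcal I(\kappa)\subset\Big[W_0,\ \Big(1+\frac{C}{\kappa r_0}\Big)T_*\Big].$$

*(iii) If $\nu>c$, then $[W_0+C/\kappa,\infty)\subset\mathcal I(\kappa)\subset[W_0,\infty)$.*

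*Every time in the inner intervals is attained by the law of Section 3.1 with suitable $h$ and $\Delta$. In all three cases, every flight has $t_{\rm f}\ge W_0+d^3/(24\kappa)$, where $d$ is the launch value of $|\mathbf v-\mathbf v_\delta|$.*

*Proof. Inner intervals.* Apply Theorem 1 with $h=\Delta=(s^2+C_1)/\kappa$, so that $|\mathbf a|\le\kappa$. This gives the inner intervals in (i) and (iii). For $\nu=c$, it covers $[W_0+C/\kappa,\ \gamma\kappa^2r_0^3]$.

For $\nu=c$, apply the theorem again with

$$\Delta=\sqrt{r_0/\kappa},\qquad h=\frac{s^2}{\kappa-C_1/\Delta}.$$

When $\kappa r_0$ is large, $0<h\le\Delta\le r_0/C_0$, and again $|\mathbf a|\le\kappa$. Both $\Delta/r_0$ and $1/(\kappa\Delta)$ equal $(\kappa r_0)^{-1/2}$. So this choice covers $[W_0+C_0\Delta,\ (1-C/\sqrt{\kappa r_0})T_*]$. The two intervals overlap, because $W_0+C_0\Delta\le Cr_0$.

*Lower bound.* Integrating (11) over a flight gives

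$$t_{\rm f}-W_0\ge\frac14\int_0^{t_{\rm f}}|\mathbf v-\mathbf v_\delta|^2\,dt.$$

The vector $\sin\delta\,\mathbf n$ is the projection of $\nu(\mathbf b-\cos\beta\,\mathbf l)$ onto the ball of radius $s$. Hence $\mathbf v_\delta$ is Lipschitz in $\mathbf l$. For large $\kappa r_0$ we have $t_{\rm f}>1/\kappa$, and $|\dot{\mathbf v}_\delta|\le C/r\le\kappa$ on $[0,1/\kappa]$. Thus $|\mathbf v-\mathbf v_\delta|\ge d-2\kappa t$ on $[0,d/(2\kappa)]$, and $t_{\rm f}-W_0\ge d^3/(24\kappa)$.

*Upper bound for $\nu<c$.* Consider the state at time $t_{\rm f}-\tau$, where $0<\tau\le t_{\rm f}$. It satisfies

$$|\mathbf R+\nu\tau\mathbf b|=\Big|\int_{t_{\rm f}-\tau}^{t_{\rm f}}\mathbf v\,dt\Big|\ge\tau-\frac{\kappa\tau^2}2.$$

From this state, a swing followed by a tail chase is a unit-speed path that meets the target after time $S$. So $|\mathbf R+\nu S\mathbf b|\le S$. If $S\le\tau$, the triangle inequality gives $\tau-\kappa\tau^2/2\le S+\nu(\tau-S)$. In every case, then,

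$$S\ge\tau-\frac{\kappa\tau^2}{2(1-\nu)}.$$

By (9), $U\ge(1+\gamma_1)S$ for a constant $\gamma_1>0$. Take $\tau=\gamma_2/\kappa$ with a small constant $\gamma_2$, which is allowed because $t_{\rm f}>1/\kappa$. Then $U\ge(1+\gamma_1/2)\tau$ at time $t_{\rm f}-\tau$. By Lemma 2(b), $t+U$ is nonincreasing, so $U_0\ge t_{\rm f}+\gamma_1\gamma_2/(2\kappa)$.

*Upper bound for $\nu=c$.* Put $\alpha=(\kappa r_0)^{-1/3}$. Let $t_\alpha$ be the first time with $\beta\le\alpha$, or $t_{\rm f}$ if there is none. By (19), $t_\alpha\le Cr_0/\alpha^2$.

The function $K$ is decreasing and $K(\alpha)\ge1-C\alpha^3$. If $t_\alpha<t_{\rm f}$, Lemma 2(c) therefore gives $r(t_\alpha)\le(1+C\alpha^3)Z_0$. Applying Lemma 3 to the rest of the flight, we get

$$t_{\rm f}\le(1+C\alpha^3)T_*+Cr_0/\alpha^2.$$

Since $T_*\ge\gamma r_0/\alpha^6$, the right side is at most $(1+C\alpha^3)T_*$. $\blacksquare$

**Corollary 1.** *Put $U_0=\infty$ when $\nu\ge c$. For every launch state satisfying Assumption 1, at any range $r_0>0$,*

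$$(W_0,U_0)\ \subset\ \bigcup_{\kappa>0}\mathcal I(\kappa)\ \subset\ [W_0,U_0).$$

*Proof.* The sets $\mathcal I(\kappa)$ increase with $\kappa$. Let $\kappa\to\infty$ in Theorem 2. $\blacksquare$

**Remark 1.** In physical time, a margin $C/\kappa$ equals $CV_{\rm m}/a_{\max}$, whatever the range. Theorem 2 shows that this order cannot be reduced at the upper end in (i). It cannot be reduced at the lower end either, uniformly over launch headings.

**Remark 2.** For $\nu=0$ we have $W_0=r_0$ and $U_0=r_0/c$, which are the necessary bounds noted in [1]. In that setting, Theorems 1 and 2 replace the tolerance $\eta$ by exact interception. They also add an FOV guarantee during the transient and an acceleration bound.

### 3.3 Need for Out-of-Plane Motion

In a plane containing the track, an interceptor can stay near the tail ray only by reversing its lead, and every reversal shortens the range. The next result measures this loss.

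**Proposition 1.** *Let $0<\nu\le c$ and $\kappa r_0\ge1$. Every flight in a plane containing the target's track satisfies*

$$t_{\rm f}\le\frac{r_0+C/\kappa}{c-\nu+\gamma(\kappa r_0)^{-2/3}}.$$

*Proof.* Use signed coordinates and write $-\dot r=c-\nu+G$, where

$$G=\nu(1-\cos\beta)+\sqrt{1-p^2}-c\ \ge0.$$

In particular, $r$ is nonincreasing. Let $J$ be a time interval of length $L=(\kappa r_0)^{2/3}/\kappa\ge1/\kappa$ on which $r\ge1/\kappa$. The heading makes the angle $\beta-\arcsin p$ with $\mathbf b$. So on $J$ we have $|\dot\beta|\le2\kappa$, $|\dot p|\le3\kappa$ and $|\dot G|\le C\kappa$.

We claim that $\int_JG\,dt\ge\gamma/\kappa$. Suppose first that $|p|\le s/2$ or $\cos\beta\le\cos(s/4)$ somewhere in $J$. Then $G\ge\gamma$ at that time, and the bound on $\dot G$ proves the claim. Otherwise, $p$ has a fixed sign with $|p|>s/2$, and $|\beta|<s/4$ modulo $2\pi$. By (3), $\beta$ is then monotone with $|\dot\beta|\ge s/(4r_0)$. Hence

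$$\int_JG\,dt\ge\gamma\int_J\beta^2\,dt\ge\gamma L^3/r_0^2=\gamma/\kappa.$$

By Lemma 2(b) or Lemma 3, the part of the flight with $r\le1/\kappa$ lasts at most $C/\kappa$. The flight therefore contains at least $t_{\rm f}/L-C$ nonoverlapping intervals $J$. Integrating $-\dot r$ gives

$$r_0\ge(c-\nu)t_{\rm f}+\frac{\gamma\,t_{\rm f}}{\kappa L}-\frac C\kappa. \qquad\blacksquare$$

At $\nu=c$, such planar flights last $O(\kappa^{2/3}r_0^{5/3})$, while the helix attains order $\kappa^2r_0^3$. For $0<\nu<c$, a launch on the tail ray, and large $\kappa r_0$, they fall short of $U_0$ by at least $\gamma(\kappa r_0)^{1/3}/\kappa$. The helix falls short by only $O(1/\kappa)$.

## 4 Performance Study

This section evaluates the formulas above; it does not report simulations.

A law that keeps the lead angle to the PIP within $\sigma_{\max}$ approaches that point at speed at least $c$. It must therefore satisfy $ct_{\rm f}\le|\mathbf R_0+\nu t_{\rm f}\mathbf b|$. For $\nu<c$, this means

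$$t_{\rm f}\le\frac{r_0}{\sqrt{c^2-\nu^2\sin^2\beta_0}-\nu\cos\beta_0}. \tag{21}$$

Table 1 uses the speeds of the moving-target example in [1], namely $300$ m/s and $100$ m/s, with $\sigma_{\max}=60^\circ$ and $r_0=10\sqrt2$ km. Its entries are ideal endpoints, before any allowance for a finite acceleration bound.

**Table 1.** Endpoints of the impact time interval, in seconds.

| Initial aspect $\beta_0$ | Lower end $W_0/V_{\rm m}$ | Upper end $U_0/V_{\rm m}$ | PIP limit (21) |
|---|---|---|---|
| $0^\circ$ (tail) | 70.7 | 282.8 | 282.8 |
| $90^\circ$ (beam) | 50.0 | 242.3 | 126.5 |
| $180^\circ$ (head-on) | 35.4 | 124.9 | 56.6 |

In the beam and head-on geometries, the PIP approach excludes more than half of the interval in Corollary 1.

It can also err in the other direction. If $\nu\sin\beta_0>s$, the straight-line time $r_0\min_{|\delta|<\pi/2}w_\delta(\beta_0)$ is smaller than $W_0$. By Lemma 2(a), any interception earlier than $W_0$ loses sight of the target on the way.

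## 5 Conclusion

For a slower constant-velocity target at a sufficiently large range, we determined the impact times achievable under FOV and acceleration bounds up to lower-order end margins. We also gave a guidance law that attains them exactly. The largest impact time is linear in the range below the speed ratio $\cos\sigma_{\max}$ and cubic at that ratio. Above it, there is no largest time.

The constants have not been optimized and are not claimed to be uniform as $\nu$ approaches $\cos\sigma_{\max}$ or $1$. The times between the inner and outer intervals of Theorem 2 remain undecided. Short-range launches at a fixed acceleration bound, autopilot lag, and faster or maneuvering targets are left for further study.
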